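\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\obj}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\Al}{\mathcal A}
\newcommand{\tmu}{\tilde\mu}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Langevin Training of Wide Neural Networks Stays at the Noise Floor\\
for a Doubly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

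\begin{document}
\maketitle

\begin{abstract}
We study the overdamped Langevin dynamics, without weight decay, for the square loss of a fully
connected network of width $m$ with Gaussian initialization. The depth and the $N$ pairwise
nonparallel training inputs are fixed. The activation is the ReLU or a smooth version of it, such
as softplus, GELU or SiLU. The noise level $\sigma>0$ is arbitrary and does not decrease with $m$.
We identify a number $b\in(1,2]$, equal to $2$ for linearly independent inputs, such that for every
$1<a<b$ a Polyak--{\L}ojasiewicz inequality holds along the whole trajectory up to time
$\exp(a^m)$, with probability exponentially close to one. At each time $t$ in this range, the law is
within $\mathcal O((1+t)^{-c}+e^{-cm})$ in total variation of a Gibbs measure with Gaussian prior of
variance $1+2\sigma t$, conditioned on nondegenerate hidden layers. Up to the same error, the
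training loss has the law $\frac\sigma2\chi^2_N$. For the ReLU and linearly independent inputs the
horizon is sharp: for every $a>2$, the normalized Gram matrix of the features becomes nearly
singular before time $\exp(a^m)$ with high probability. For a single training example, at any
depth, the training is then undone: at each later time the output on that example is zero with high
probability.
\end{abstract}

\section{Introduction}

Gradient descent with injected Gaussian noise is described, for small step sizes, by the Langevin
dynamics
\begin{equation}\label{eq:langevin}
dw_t=-\nabla\obj(w_t)\,dt+\sqrt{2\sigma}\,dB_t,\qquad w_t\in\R^d,
\end{equation}
where $\obj\geq0$ is the loss and $\sigma>0$ is the noise level. If the Gibbs density
$e^{-\obj/\sigma}$ is integrable, it determines the large-time behavior of
$\rho_t=\operatorname{Law}(w_t)$. For an overparameterized network it is typically not integrable,
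and the noise carries the weights to infinity. It is then natural to ask whether the network keeps
fitting its data while this happens, and for how long.

\subsection{The global PL regime}

Fornasier, Sun and Ward \cite{FSW} give an answer under the global Polyak--{\L}ojasiewicz (PL)
inequality $|\nabla\obj|^2\geq\ell_1(\obj-\min\obj)$, together with a bound on $\Delta\obj$ and a
restriction on $\sigma$. Their dynamics has two phases. The expected loss first decays exponentially
to a noise floor and stays below it. The law then spreads along the set of minimizers and, in the
non-integrable case, leaves every compact set. This complements the small-noise descriptions of the
motion along a manifold of minimizers in \cite{LWA,SSP}.

\subsection{The local PL regime}

The loss of a neural network need not satisfy a global PL inequality. For large width $m$, it
satisfies one on a ball of fixed radius around a random initialization \cite{Du,LZB}. In
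\cite[Section~3]{FSW} this is used to show that the loss is small at a \emph{fixed time}, for a
noise level $\sigma$ \emph{proportional to $1/d$}. Here $d$ is the number of parameters, which is
of order $m^2$ for a deep network. Both restrictions serve to keep the process in the ball, since
the noise alone moves it by $\sqrt{2\sigma d\,t}$. The second phase takes place outside every such
ball. Whether the two-phase picture holds for networks is therefore left open.

Several other works bear on this question. Oberweis and Cayci \cite{OC} treat a noisy gradient
dynamics in the lazy regime produced by output scaling. Tsipory, Gaash, Harel, Srebro and Soudry
\cite{TGHSS} prove convergence of the training loss for deep networks of finite width by means of
the second law of thermodynamics. Avidan, Li and Sompolinsky \cite{ALS} describe a fast fitting
phase and a slow diffusive phase at infinite width, by methods of statistical physics. In the
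opposite direction, Larsson \cite{Lar} derives a candidate low-temperature limit for analytic
potentials which drifts toward the more singular minimizers. Portilheiro, Liebana, Saxe and Orbanz
\cite{PLSO} study an entropic ``heat death'' of networks and observe it in Langevin simulations of
a small ReLU network. We know of no earlier result that determines the time scale separating these
two behaviors.

\subsection{Our Contribution}

We consider the architecture and the initialization of \cite[Section~3]{FSW}, with $L$ hidden
layers and $N$ pairwise nonparallel inputs $x_i$. The activation is the ReLU or an analytic function
asymptotic to it (Assumption~\ref{ass:act}). We keep $L$, the data and $\sigma$ fixed, and let $m$
grow.

\begin{enumerate}
\item \textbf{The PL inequality along the trajectory.} At any fixed noise level, a PL inequality
holds along the path for a time that is doubly exponential in $m$.
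\item \textbf{The law in the second phase.} On this horizon we identify $\rho_t$ in total variation,
with a rate that does not depend on $m$. The noise floor is $\sigma N/2$, for any number of
parameters. Predictions at new inputs grow like $t^{(L+1)/2}$ (Corollary~\ref{cor:test}).
\item \textbf{The end of the second phase.} For the ReLU, the normalized features degenerate at a
doubly exponential time. We find its base for linearly independent inputs at every depth, and for
all nonparallel inputs when $L=1$. For one training example we show that the fit is then lost.
\end{enumerate}

Let $\Sigma(w)\in\R^{N\times N}$ be the Gram matrix of the last hidden layer, defined in
\eqref{eq:gram}. For a standard Gaussian vector $\xi$ in the input space, define $b$ by
\begin{equation}\label{eq:b}
\frac1b:=\max_{u\in\R^N,\,|u|=1}\Pp\Big(\sum_{i=1}^Nu_i\langle\xi,x_i\rangle_+=0\Big).
\end{equation}
Lemma~\ref{lem:ld} shows that $1<b\leq2$, with $b=2$ for linearly independent inputs. Our main
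results are the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:act} hold, let $w_0\sim\mathcal N(0,I_d)$, and fix
$\sigma>0$ and $1<a<b$. There are $\delta,c,C>0$ such that the following holds for all large $m$,
with $T_m=\exp(a^m)$.
\begin{enumerate}
\item[(i)] With probability at least $1-Ce^{-cm}$, simultaneously for all $t\in[0,T_m]$,
\[
\lambda_{\min}(\Sigma(w_t))\geq\delta^2(1+2\sigma t)^L,
\qquad\text{and hence}\qquad
|\nabla\obj(w_t)|^2\geq\frac{4\delta^2}{N}\,\obj(w_t).
\]
\item[(ii)] Write $W$ for the hidden weights in $w$, and let $G$ be the set \eqref{eq:G}, whose
standard Gaussian measure is at least $1-a^{-m}$. Define the probability measure
\[
\pi_t(dw)\propto\exp\Big(-\frac{\obj(w)}\sigma-\frac{|w|^2}{2(1+2\sigma t)}\Big)\,
\mathbf 1_G\Big(\frac{W}{\sqrt{1+2\sigma t}}\Big)\,dw .
\]
Then, for every $t\in[0,T_m]$,\begin{equation}\label{eq:tv}
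\|\rho_t-\pi_t\|_{\rm TV}\leq C(1+t)^{-c}+Ce^{-cm}.
\end{equation}
\item[(iii)] For every $t\in[0,T_m]$, the right-hand side of \eqref{eq:tv} also bounds the total
variation distance between the law of $\obj(w_t)$ and $\frac\sigma2\chi^2_N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:data} hold, let the activation be the ReLU, let $w_0\sim\mathcal N(0,I_d)$,
and fix $\sigma>0$. The following holds for all large $m$, with $c,C>0$ independent of $m$ and $t$.
\begin{enumerate}
\item[(i)] Put $b_*=b$ if $L=1$ and $b_*=2$ otherwise. Fix $a>b_*$ and $\delta>0$. With probability
at least $1-Ce^{-cm}$, there is a time $t\leq\exp(a^m)$ with
$\lambda_{\min}(\Sigma(w_t))\leq\delta^2(1+2\sigma t)^L$.
\item[(ii)] Let $N=1$ and fix $a>2$. For every $t\geq\exp(a^m)$, with probability at least
$1-Ce^{-cm}$, the output of the network at $x_1$ is zero, $\obj(w_t)=y_1^2$, and
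$\nabla\obj(w_t)=0$.
\end{enumerate}
\end{theorem}

In particular, given $\varepsilon,\eta>0$, there are $\sigma$ and $T$ independent of $m$ such that
$\Pp(\obj(w_t)<\varepsilon)\geq1-\eta$ for all large $m$ and every $t\in[T,T_m]$. For one example
and the ReLU, the two theorems locate a transition at $t=\exp(2^{(1+o(1))m})$. Before it, once the
initial transient is over, the loss is of order $\sigma$. After it the loss equals $y_1^2$, however
small the fixed $\sigma$ is.

The reason for the double exponential is the following. The rescaled weights
$w_t/\sqrt{1+2\sigma t}$ are renewed once per unit of $\log t$. Each renewal switches off a whole
layer on a given input with probability about $2^{-m}$. To make this rigorous, one must control a
drift that grows without bound over exponentially many renewals. We do so by showing that $\pi_t$
solves the Fokker--Planck equation in the region $G$ up to an error that is integrable in $\log t$,
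uniformly in $m$.

A Gibbs density with a spreading Gaussian cutoff was proposed, for asymptotically flat potentials,
by Aghion, Kessler and Barkai \cite{AKB}. Our proofs use the annealing estimates of Holley and
Stroock \cite{HS}, with a moving Lebesgue exponent in the manner of Gross \cite{Gross}. They also
use the two-scale approach to functional inequalities \cite{Lel} and the capacity viewpoint on
metastability \cite{BdH}.

\begin{remark}
The constants depend on the data, $L$, the activation, $\sigma$, $a$ and $\delta$, and we do not
track this dependence. Bounded activations such as $\tanh$, which \cite{FSW} allows, are not
covered. For $N\geq2$ we prove that the normalized Gram matrix degenerates, but not that the loss
then rises.
\end{remark}

Section~\ref{sec:setting} introduces the model and the estimates on random features.
Section~\ref{sec:apriori} contains the a priori estimates for the law. Theorem~\ref{thm:main} is
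proved in Section~\ref{sec:floor} and Theorem~\ref{thm:sharp} in Section~\ref{sec:end}.

\section{Wide networks at a fixed noise level}\label{sec:setting}

\subsection{Assumptions}

Let $m_0$ be the input dimension and let $m_1=\dots=m_L=m$, with $L\geq1$. The parameters are
$w=(W^{(1)},\dots,W^{(L)},v)$, with $W^{(l)}\in\R^{m\times m_{l-1}}$ and $v\in\R^m$. The network is
\[
\alpha^{(0)}(x)=x,\qquad
\alpha^{(l)}(x)=\phi\big(W^{(l)}\alpha^{(l-1)}(x)/\sqrt{m_{l-1}}\big),\qquad
f_m(w;x)=\langle v,\alpha^{(L)}(x)\rangle/\sqrt m .
\]
For data $(x_i,y_i)\in\R^{m_0}\times\R$, set
\begin{equation}\label{eq:gram}
\obj(w)=\frac1N\sum_{i=1}^N(f_m(w;x_i)-y_i)^2,\qquad
\Sigma(w)_{ij}=\frac1m\langle\alpha^{(L)}(x_i),\alpha^{(L)}(x_j)\rangle .
\end{equation}
Differentiating in $v$ gives
\begin{equation}\label{eq:PL}
|\nabla_v\obj(w)|^2\geq\frac4N\lambda_{\min}(\Sigma(w))\,\obj(w).
\end{equation}

\begin{assumption}\label{ass:data}
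The inputs $x_1,\dots,x_N$ are nonzero and pairwise nonparallel.
\end{assumption}

\begin{assumption}\label{ass:act}
Either $\phi(z)=z_+$, or $\phi$ is real analytic, the functions $\phi'(z)$ and $z\phi'(z)-\phi(z)$
are bounded, and $\phi(z)/z$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$.
\end{assumption}

Softplus, GELU and SiLU satisfy Assumption~\ref{ass:act}. For the ReLU, derivatives in the hidden
weights are taken with the convention $\phi'(0)=0$. The drift in \eqref{eq:langevin} is locally
bounded, so there is a unique strong solution up to explosion \cite{Ver}. For the ReLU, explosion is
excluded because $\langle w,\nabla\obj(w)\rangle$ is bounded below, by homogeneity. For smooth
$\phi$ it is excluded by the volume test \cite[Theorem~3.13]{Gri}, since $e^{-\obj/\sigma}\leq1$.

Throughout, $m$ is large, and $c,C$ are positive constants that do not depend on $m$ or on time.
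We write $\gamma$ for the standard Gaussian measure in any dimension, $\|\cdot\|$ for the operator
norm, $s_{\min}(A)=\lambda_{\min}(AA^\top)^{1/2}$ and $A^+=A^\top(AA^\top)^{-1}$. We identify
measures with their Lebesgue densities. We use the classical fact that a Gaussian measure with
covariance at most $I$, possibly conditioned on a convex set, satisfies the Poincar\'e inequality
with constant $1$ \cite{BL}.

\subsection{Self-similar variables}

Put
\[
s=\log(1+2\sigma t),\qquad X_s=e^{-s/2}w_t,\qquad q=L+1,\qquad\beta=\frac2{N\sigma}.
\]
From now on $W^{(l)}$ and $v$ denote the components of $X=(\theta,v)$, with
$\theta=(W^{(1)},\dots,W^{(L)})$. Let $\phi_r(z)=e^{-r/2}\phi(e^{r/2}z)$ and $\phi_\infty(z)=z_+$.
By Assumption~\ref{ass:act}, these functions are uniformly Lipschitz, $|\phi_r(0)|\leq C$, and
\begin{equation}\label{eq:phir}
|\partial_r\phi_r(z)|\leq Ce^{-r/2},\qquad\lim_{r\to\infty}\phi_r=\phi_\infty .
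\end{equation}
Let $A_s^{(0)}$ be the matrix with rows $x_i^\top/\sqrt{m_0}$. For $s\in[0,\infty]$ define
\begin{equation}\label{eq:rec}
A_s^{(l)}=m^{-1/2}\phi_{ls}\big(A_s^{(l-1)}W^{(l)\top}\big)\in\R^{N\times m},\qquad
A_s(\theta)=A_s^{(L)} .
\end{equation}
At $w=e^{s/2}X$ we have $\Sigma(w)=e^{Ls}A_sA_s^\top$, and the vector of outputs on the training
set is $F=e^{qs/2}A_sv$. Equation \eqref{eq:langevin} becomes, with a new Brownian motion,
\begin{equation}\label{eq:X}
dX_s=-\tfrac12\big(X_s+\nabla U_s(X_s)\big)ds+dB_s,\qquad
U_s=\frac\beta2|F-y|^2,\qquad X_0\sim\gamma .
\end{equation}

\subsection{Local estimates}

Define
\begin{equation}\label{eq:G}
\Lambda(\theta)=\max_l\frac{\|W^{(l)}\|}{\sqrt m},\qquad
\varsigma(\theta)=\inf_{s\in[0,\infty]}s_{\min}(A_s(\theta)),\qquad
G=\{\varsigma>\delta,\ \Lambda<12\}.
\end{equation}
For the ReLU, $A_s$ does not depend on $s$. Since $\E\|W^{(l)}\|\leq2\sqrt m$ under $\gamma$,
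Gaussian concentration gives
\begin{equation}\label{eq:norm}
\gamma(\Lambda\geq6)\leq Le^{-8m}.
\end{equation}

\begin{lemma}\label{lem:lip}
For $\theta,\theta'$ in the convex set $\{\Lambda\leq12\}$, for $s,s'\in[0,\infty]$ and for
$l\leq L$,
\[
\|A_s^{(l)}(\theta)\|\leq C,\qquad
\|A_s^{(l)}(\theta)-A_{s'}^{(l)}(\theta')\|\leq C|e^{-s/2}-e^{-s'/2}|+C|\theta-\theta'| .
\]
\end{lemma}

\begin{proof}
We use Frobenius norms. By \eqref{eq:rec}, $\|A^{(l)}_s\|_{\rm F}\leq C+C\|A^{(l-1)}_s\|_{\rm F}$.
Let $\Delta_l$ be the Frobenius norm of the difference in the statement. Then $\Delta_0=0$, and
\eqref{eq:phir} gives
\[
\Delta_l\leq C|e^{-s/2}-e^{-s'/2}|+Cm^{-1/2}|\theta-\theta'|+C\Delta_{l-1}.
\]
Both claims follow by induction.
\end{proof}

\begin{lemma}\label{lem:ld}
We have $1<b\leq2$, and $b=2$ if the inputs are linearly independent. For every $1<a<b$ there is
$\delta>0$ such that, for all large $m$,
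\[
\gamma(\varsigma\leq2\delta\ \text{ or }\ \Lambda\geq6)\leq a^{-m}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1. One neuron.}
Let $u\neq0$ and $r\in[0,\infty]$. We claim that $\xi\mapsto\sum_iu_i\phi_r(\langle\xi,x_i\rangle)$
is not identically zero. Choose $i$ with $u_i\ne0$. For each $k\neq i$, differentiate in the sense
of distributions along a vector that is orthogonal to $x_k$ but not to $x_i$. If the function
vanished, we would get $\phi_r^{(N-1)}=0$, whereas $\phi_r$ is not a polynomial.

The probability in \eqref{eq:b} is therefore less than $1$. It is upper semicontinuous in $u$, so
the maximum is attained and $b>1$. A coordinate vector $u$ gives $b\leq2$.

Next let $Z\sim\mathcal N(0,S)$ with $S$ positive definite, and let $u_i\neq0$. Conditioning on the
other coordinates shows that $\Pp(\langle u,Z_+\rangle=0,\ Z_i>0)=0$. Hence
$\Pp(\langle u,Z_+\rangle=0)\leq\frac12$, and $b=2$ for linearly independent inputs. Since a nonzero
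analytic function vanishes only on a null set, we conclude that
\begin{equation}\label{eq:atom}
\Pp(\langle u,\phi_r(Z)\rangle=0)\leq1/b\qquad\text{for all }r\in[0,\infty],\ u\neq0,
\end{equation}
both for positive definite $S$ and for $S=A^{(0)}_sA^{(0)\top}_s$.

\emph{Step 2. One layer.}
Fix $s$ and $a<a_1<a_2<b$. We choose $\delta_1,\dots,\delta_L>0$ successively. Given the earlier
layers, the columns of $\sqrt mA_s^{(l)}$ are independent copies of $\phi_{ls}(Z)$, where $Z$ has
covariance $S=A_s^{(l-1)}A_s^{(l-1)\top}$. For $l=1$ this matrix is fixed. For $l\geq2$, suppose
that it lies in the compact set $\{\delta_{l-1}^2I\preceq S\preceq CI\}$. By \eqref{eq:atom}, upper
semicontinuity and compactness, there is $\varepsilon>0$ such that
\[
\Pp(|\langle u,\phi_{ls}(Z)\rangle|\leq\varepsilon)\leq1/a_2
\]
for all these $S$ and all unit vectors $u$.

If $|A_s^{(l)\top}u|\leq2\delta_l$, then all but at most
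$k=\lfloor4\delta_l^2m/\varepsilon^2\rfloor$ of the $m$ columns satisfy the event in the last
display. This has probability at most $\binom mka_2^{k-m}$, which is at most $a_1^{-m}$ for small
$\delta_l$. Take a union bound over a $(\delta_l/C)$-net of the unit sphere of $\R^N$, whose size
does not depend on $m$. It follows that $\{s_{\min}(A_s^{(l)})\leq\delta_l,\ \|A_s^{(l)}\|\leq C\}$
has conditional probability at most $Ca_1^{-m}$.

\emph{Step 3. All layers and all times.}
By Step~2 and Lemma~\ref{lem:lip}, for each $s\in[0,\infty]$ there are $\delta(s),C(s)>0$ with
\[
\gamma\big(s_{\min}(A_s)\leq\delta(s),\ \Lambda\leq12\big)\leq C(s)a_1^{-m}.
\]
On $\{\Lambda\leq12\}$, the bound $s_{\min}(A_s)>\delta(s)$ implies $s_{\min}(A_{s'})>\delta(s)/2$
for all $s'$ in a neighborhood of $s$ that does not depend on $m$. Finitely many of these
neighborhoods cover $[0,\infty]$. Together with \eqref{eq:norm}, this proves the lemma.
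\end{proof}

\section{A priori estimates independent of the width}\label{sec:apriori}

In this section $\delta>0$ is any fixed number such that $\gamma(G)\geq\frac12$ for large $m$.

\subsection{The conditioned Gibbs measure}

For $\Phi\in\R^{N\times m}$ of rank $N$, let
$n_\Phi(v)=\exp(-\frac12|v|^2-\frac\beta2|\Phi v-y|^2)$, and let $\nu_\Phi$ be its normalization.
This Gaussian measure has covariance $(I+\beta\Phi^\top\Phi)^{-1}\preceq I$. Its mean
$\beta\Phi^\top(I+\beta\Phi\Phi^\top)^{-1}y$ has norm at most $\sqrt\beta|y|$. Under $\nu_\Phi$,
\begin{equation}\label{eq:lawF}
\Phi v\sim\mathcal N\Big(y-(I+\beta\Phi\Phi^\top)^{-1}y,\ \big(\beta I+(\Phi\Phi^\top)^{-1}\big)^{-1}\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:marg}
\int e^{-\frac\beta2|\Phi v-y|^2}d\gamma(v)=\det(I+\beta\Phi\Phi^\top)^{-1/2}
\exp\Big(-\frac\beta2\big\langle y,(I+\beta\Phi\Phi^\top)^{-1}y\big\rangle\Big).
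\end{equation}
The next lemma compensates a change of the features by a motion of the last layer that keeps the
outputs fixed.

\begin{lemma}\label{lem:fiber}
Let a dot denote the derivative along a variation $\dot\Phi$ of $\Phi$, and put
$V(v)=-\Phi^+\dot\Phi v$. Then
\begin{equation}\label{eq:transport}
\dot n_\Phi=-\dv(n_\Phi V)-\big(\tr(\Phi^+\dot\Phi)+\langle v,V\rangle\big)n_\Phi .
\end{equation}
For every $\psi\in C_c^\infty(\R^m)$,
\begin{equation}\label{eq:fiber}
\Big|\int\psi\,\dot\nu_\Phi\,dv\Big|\leq C\|\Phi^+\dot\Phi\|\,\|\nabla\psi\|_{L^2(\nu_\Phi)},
\end{equation}
where $C$ depends only on $N$, $\beta$ and $y$.
\end{lemma}

\begin{proof}
We have $\Phi V=-\dot\Phi v$, so $\dot n_\Phi=\beta\langle\Phi v-y,\Phi V\rangle n_\Phi$. Expanding
the divergence gives \eqref{eq:transport}. The trace does not depend on $v$, and therefore
\[
\int\psi\,\dot\nu_\Phi\,dv=\int\langle V,\nabla\psi\rangle\,d\nu_\Phi
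-\Cov_{\nu_\Phi}(\psi,\langle v,V\rangle).
\]
Let $P=\Phi^+\Phi$ be the projection onto the row space of $\Phi$. Then
$\langle v,V\rangle=\langle Pv,V\rangle$. Both $P$ and $\Phi^+\dot\Phi$ have rank at most $N$, so
$\|Pv\|_{L^4(\nu_\Phi)}\leq C$ and $\|V\|_{L^4(\nu_\Phi)}\leq C\|\Phi^+\dot\Phi\|$. The
Cauchy--Schwarz inequality and the Poincar\'e inequality for $\nu_\Phi$ give \eqref{eq:fiber}.
\end{proof}

In self-similar variables, $\pi_t$ is the probability measure
\[
\mu_s=Z_s^{-1}e^{qNs/2}e^{-U_s}\,\mathbf 1_G(\theta)\,\gamma .
\]
Its conditional law given $\theta$ is $\nu_\Phi$, with $\Phi=e^{qs/2}A_s(\theta)$. On $G$ we have
$\delta^2I\preceq A_sA_s^\top\preceq CI$. Hence \eqref{eq:marg} shows that $c\leq Z_s\leq C$, and
that the $\theta$-marginal $\mu_s^\theta$ satisfies
\begin{equation}\label{eq:compare}
c\,\mathbf 1_G\,\gamma\leq\mu_s^\theta\leq C\,\mathbf 1_G\,\gamma\qquad\text{for all }s\geq0 .
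\end{equation}
We work on the bounded open set $D=G\times\{|v|<12\sqrt m\}$. Functions on $D$ are extended by
zero, and we write $\En_s(\psi)=\int|\nabla\psi|^2d\mu_s$.

\begin{lemma}\label{lem:ref}
On $G\times\R^m$ we have $\partial_s\mu_s=-\dv_v(\mu_sV_s)+R_s\mu_s$, where
\begin{equation}\label{eq:error}
|V_s|^2+|R_s|\leq Ce^{-s/2}\Gamma_s,\qquad\int e^{c\Gamma_s}d\mu_s\leq C
\end{equation}
for some function $\Gamma_s\geq1$. Furthermore, every $\psi\in H^1_0(D)$ satisfies
\begin{equation}\label{eq:poincare}
\Var_{\mu_s}(\psi)\leq C\En_s(\psi),\qquad
\int\psi^2d\mu_s\leq\frac{C}{\gamma(G^c)}\,\En_s(\psi).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:transport} with $\dot\Phi=e^{qs/2}(\frac q2A_s+\partial_sA_s)$. The trace equals
$\frac{qN}2+\tr(A_s^+\partial_sA_s)$, and its first term cancels the derivative of the factor
$e^{qNs/2}$. Thus
\[
V_s=-A_s^+\Big(\frac q2e^{-qs/2}F+(\partial_sA_s)v\Big),\qquad
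R_s=-\langle v,V_s\rangle-\tr(A_s^+\partial_sA_s)-\partial_s\log Z_s .
\]
Put $\Gamma_s=1+|F|^2+e^s|(\partial_sA_s)v|^2$. By Lemma~\ref{lem:lip},
$\|\partial_sA_s\|\leq Ce^{-s/2}$. Given $\theta$, both $F$ and $e^{s/2}(\partial_sA_s)v$ are
therefore Gaussian vectors in $\R^N$ with bounded mean and covariance. This gives the exponential
moment in \eqref{eq:error}.

Since $\|A_s^+\|\leq1/\delta$ and $\langle v,V_s\rangle=e^{-qs/2}\langle A_s^+F,V_s\rangle$, the
quantity $|V_s|^2$ and the first two terms of $R_s$ are at most $Ce^{-s/2}\Gamma_s$ in absolute
value. Finally, $\int R_s\,d\mu_s=0$, so $|\partial_s\log Z_s|\leq Ce^{-s/2}$. This proves
\eqref{eq:error}.

It suffices to prove \eqref{eq:poincare} for $\psi\in C_c^\infty(D)$. Let
$\bar\psi(\theta)=\int\psi\,d\nu_\Phi$ on $G$, and let $\bar\psi=0$ elsewhere. This function is
Lipschitz. For a unit direction $e$ in the space of hidden weights,
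$\|\Phi^+\partial_e\Phi\|=\|A_s^+\partial_eA_s\|\leq C$ almost everywhere on $G$. Hence
\eqref{eq:fiber} gives
\[
|\nabla\bar\psi(\theta)|^2\leq C\int|\nabla\psi|^2d\nu_\Phi .
\]
By \eqref{eq:compare} and the Poincar\'e inequalities for $\gamma$ and $\nu_\Phi$,
\[
\Var_\gamma(\bar\psi)\leq C\En_s(\psi),\qquad\int(\psi-\bar\psi)^2d\mu_s\leq\En_s(\psi).
\]
These bounds and \eqref{eq:compare} give the first inequality in \eqref{eq:poincare}. Since
$\bar\psi$ vanishes off $G$, we also have $\Var_\gamma(\bar\psi)\geq\gamma(G^c)\int\bar\psi^2d\gamma$.
This gives the second.
\end{proof}

\subsection{Estimates for the killed law}

Start \eqref{eq:X} at a time $s_0$ from a subprobability measure with bounded density on $D$, and
kill it at its exit time $\tau_D$ from $D$. Write $h_s\mu_s$ for the law of the surviving process.
On bounded time intervals, the drift is bounded on $D$, and $\mu_s$ is Lipschitz and bounded below
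there. By linear parabolic theory \cite{Aro}, on such intervals $h$ is bounded, belongs to
$L^2_sH^1_0(D)\cap H^1_sH^{-1}(D)$, and solves
\begin{equation}\label{eq:FP}
\partial_s(h_s\mu_s)=\tfrac12\dv(\mu_s\nabla h_s).
\end{equation}
Differential inequalities below hold in the sense of distributions.

\begin{proposition}\label{prop:Lp}
There is a constant $C_0$ with the following property. For $p_0\in(1,2]$, define $p=p(s)$ by
\begin{equation}\label{eq:p}
1-\frac1{p(s)}=\Big(1-\frac1{p_0}\Big)\exp\big(-2C_0(e^{-s_0/2}-e^{-s/2})\big),\qquad s\geq s_0 .
\end{equation}
Then $\psi_s=h_s^{p/2}$ and $M(s)=\int h_s^{p}\,d\mu_s$ satisfy
\begin{equation}\label{eq:Lp}
M'(s)+\frac{p-1}2\En_s(\psi_s)\leq Ce^{-s/2}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:FP} and Lemma~\ref{lem:ref},
\[
M'=-\frac{2(p-1)}p\En_s(\psi)
-(p-1)\int\big(2\psi\langle V_s,\nabla_v\psi\rangle+R_s\psi^2\big)d\mu_s
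+\frac{p'}p\int\psi^2\log\psi^2\,d\mu_s .
\]
The chain rule is justified by replacing $h^p$ with
$(h+\varepsilon)^p-\varepsilon^p-p\varepsilon^{p-1}h$ and letting $\varepsilon\to0$. This also shows
that $\psi_s\in H^1_0(D)$ for almost every $s$.

Since $p\leq2$, the first two terms add up to at most
\[
(p-1)\Big(-\frac12\En_s(\psi)+\int\big(2|V_s|^2+|R_s|\big)\psi^2d\mu_s\Big).
\]
Young's inequality gives $c\Gamma_s\psi^2\leq\psi^2\log\psi^2+e^{c\Gamma_s}$. By \eqref{eq:error},
the last integral is therefore at most $C_0e^{-s/2}(\int\psi^2\log\psi^2d\mu_s+C)$, for a suitable
$C_0$. Definition \eqref{eq:p} means that $p'/p=-C_0e^{-s/2}(p-1)$, so the two entropy terms cancel.
\end{proof}

The exponent decreases to a limit $p(\infty)>1$. For the process started from $\gamma$ at $s_0=0$,
we have $h_0=Z_0e^{U_0}\mathbf 1_D$. Under $\gamma$, given $\theta\in G$, the vector $F$ at $s=0$ is
centered Gaussian with bounded covariance. We can thus fix $p_0>1$, independently of $m$, such that
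$M(0)\leq C\int_De^{(p_0-1)U_0}d\gamma\leq C$. For this solution, \eqref{eq:Lp} becomes
\begin{equation}\label{eq:Lp0}
p(s)\geq1+c,\qquad M(0)\leq C,\qquad M'(s)+c\,\En_s(\psi_s)\leq Ce^{-s/2}.
\end{equation}

\begin{proposition}\label{prop:exit}
Let $X_0\sim\gamma$. Let $\zeta:\R^d\to[0,1]$ have a Lipschitz constant bounded independently of
$m$. Suppose that the set $\{\zeta>0\}$ has measure at most $\varepsilon\in(0,1]$ under $\gamma$
and under every $\mu_s$. For each $\eta\in(0,1)$ there are $c,C>0$ such that
\[
\E\,\zeta(X_{S\wedge\tau_D})\leq C\varepsilon^c+C\sqrt{S\varepsilon^{1-\eta}}
\qquad\text{for all }S\geq0 .
\]
\end{proposition}

\begin{proof}
First consider any solution as in Proposition~\ref{prop:Lp}. Between the times $s_0$ and $S$, the
integral of $\zeta$ against the law of the stopped process changes by
\[
-\frac12\int_{s_0}^S\int\langle\nabla h_s,\nabla\zeta\rangle\,d\mu_s\,ds .
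\]
For smooth $\zeta$, this follows from It\^o's formula and an integration by parts, because
$h_s\in H^1_0(D)$. Mollification extends it to Lipschitz $\zeta$. Since
$\nabla h=\frac2ph^{1-p/2}\nabla\psi$, H\"older's inequality gives
\[
\int|\nabla h_s||\nabla\zeta|\,d\mu_s
\leq C\,\En_s(\psi_s)^{1/2}M(s)^{\frac{2-p}{2p}}\varepsilon^{1-1/p}.
\]
By \eqref{eq:Lp} and the Cauchy--Schwarz inequality in time, the change is at most
\begin{equation}\label{eq:change}
C(p(\infty)-1)^{-1/2}\,(1+M(s_0))\,\sqrt{S-s_0}\;\varepsilon^{1-1/p(\infty)} .
\end{equation}

Choose a constant $s_1$ so large that $s_0=s_1$ and $p_0=2$ in \eqref{eq:p} give
$1-1/p(\infty)\geq\frac12-\frac\eta4$. On $[0,s_1]$, apply \eqref{eq:change} to the solution in
\eqref{eq:Lp0}. As $\E\zeta(X_0)\leq\varepsilon$, we get
$\E\zeta(X_{S\wedge\tau_D})\leq C\varepsilon^c$ for $S\leq s_1$.

At time $s_1$, split $h=\min(h,K)+(h-K)_+$, with $K=\varepsilon^{-\eta/8}$. By \eqref{eq:Lp0}, the
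second part has mass at most $CK^{-c}$, and this bounds its later contribution. To the first part
apply \eqref{eq:change} with $s_0=s_1$, $p_0=2$ and $M(s_1)\leq K^2$. It contributes at most
$C\sqrt S\,\varepsilon^{1/2-\eta/2}$.
\end{proof}

\section{Convergence to the noise floor}\label{sec:floor}

Put $\Lambda'=\max\{\Lambda,|v|/\sqrt m\}$ and
\[
\zeta_1=\min\{1,(\Lambda'/6-1)_+\},\qquad
\zeta_2=\max\big\{\zeta_1,\min\{1,(2-\varsigma/\delta)_+\}\big\}.
\]
Both functions equal $1$ on $\{\Lambda'\geq12\}$. By Lemma~\ref{lem:lip}, their Lipschitz constants
are bounded independently of $m$. Moreover, $\zeta_2=1$ outside $D$. By \eqref{eq:norm},
\eqref{eq:compare} and Gaussian concentration for $|v|$,
\begin{equation}\label{eq:zeta1}
\gamma(\zeta_1>0)+\mu_s(\zeta_1>0)\leq Ce^{-8m}.
\end{equation}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $a<a_1<b$, and take $\delta$ from Lemma~\ref{lem:ld} applied to $a_1$. By
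\eqref{eq:compare} and \eqref{eq:zeta1}, Proposition~\ref{prop:exit} applies to $\zeta_2$ with
$\varepsilon=Ca_1^{-m}$. Choose $\eta$ with $a_1^{1-\eta}>a$. For
$S=\log(1+2\sigma T_m)\leq a^m+C$ we obtain
\begin{equation}\label{eq:survive}
\Pp(\tau_D\leq S)\leq\E\,\zeta_2(X_{S\wedge\tau_D})\leq Ce^{-cm}.
\end{equation}
Before $\tau_D$ we have $\Sigma(w_t)=e^{Ls}A_sA_s^\top\succeq\delta^2e^{Ls}I$. Now use \eqref{eq:PL}.

(ii) Since $p\leq2$ and $\int h_s\,d\mu_s\leq1$, Jensen's inequality gives
$\int\psi_s\,d\mu_s\leq1$. Hence \eqref{eq:poincare} yields
$M-1\leq\Var_{\mu_s}(\psi_s)\leq C\En_s(\psi_s)$. By \eqref{eq:Lp0} and Gr\"onwall's lemma,
$M(s)\leq1+Ce^{-cs}$.

Comparing second derivatives shows that
\[
h^p-1-p(h-1)\geq\frac{p-1}8\,\frac{(h-1)^2}{1+h}\qquad\text{for }h\geq0 .
\]
We also have $\int(1-h_s)\,d\mu_s=\Pp(\tau_D\leq s)$. Therefore
\[
\|h_s-1\|_{L^1(\mu_s)}^2\leq2\int\frac{(h_s-1)^2}{1+h_s}\,d\mu_s
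\leq Ce^{-cs}+C\,\Pp(\tau_D\leq s).
\]
The law of $X_s$ is $h_s\mu_s$ plus a measure of mass $\Pp(\tau_D\leq s)$. So \eqref{eq:tv} follows
from \eqref{eq:survive}.

(iii) Under $\mu_s$, given $\theta$, formula \eqref{eq:lawF} shows that the law of $F$ is within
$Ce^{-qs}$ of $\mathcal N(y,\beta^{-1}I_N)$ in total variation. Under the latter law,
$\frac1N|F-y|^2$ is distributed as $\frac\sigma2\chi_N^2$.
\end{proof}

The description of the law also shows what the second phase does away from the training set.

\begin{corollary}\label{cor:test}
In the setting of Theorem~\ref{thm:main}, let $x\neq0$ be parallel to no training input. There is
$\omega_x>0$ such that, as $m,t\to\infty$ with $t\leq T_m$,
\[
(1+2\sigma t)^{-(L+1)/2}f_m(w_t;x)\longrightarrow\mathcal N(0,\omega_x)\qquad\text{in law.}
\]
\end{corollary}

\begin{proof}
By \eqref{eq:tv} we may compute under $\mu_s$. Let $r\in\R^m$ be the row that \eqref{eq:rec}
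produces from the input $x$. The rescaled output is $\langle r,v\rangle$. Given $\theta$, it is
Gaussian with mean $\mathcal O(e^{-qs/2})$ and variance
\[
|r|^2-\big\langle A_sr,\,(A_sA_s^\top+\beta^{-1}e^{-qs}I)^{-1}A_sr\big\rangle .
\]
Apply the law of large numbers layer by layer, together with \eqref{eq:phir}. It shows that the
feature Gram matrix of the $N+1$ inputs converges in $\gamma$-probability to the infinite-width ReLU
kernel \cite{Lee}. By \eqref{eq:compare}, it also converges in $\mu_s$-probability. The limit is
positive definite by Lemma~\ref{lem:ld}. The variance thus converges to a positive Schur complement
$\omega_x$.
\end{proof}

\section{Characterizing the end of the second phase}\label{sec:end}

In this section $\phi(z)=z_+$.

\subsection{Degeneration of the features}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
The claim becomes stronger when $a$ or $\delta$ decreases. So we may assume that $a\leq3$ and
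$\gamma(G)\geq\frac12$.

With $\gamma$-probability $2^{-m}$, the first layer vanishes on $x_1$, and then $\varsigma=0$. If
$L=1$ and $u$ is a maximizer in \eqref{eq:b}, then $A_s^\top u=0$ with probability $b^{-m}$. In both
cases $\gamma(G^c)\geq b_*^{-m}$. The second inequality in \eqref{eq:poincare} and \eqref{eq:Lp0}
now give $M'\leq-cb_*^{-m}M+Ce^{-s/2}$. Hence
\[
\Pp(\tau_D>S)=\int h_S\,d\mu_S\leq M(S)^{1/p}\leq C\exp(-cb_*^{-m}S).
\]
Take $S=\log(1+2\sigma\exp(a^m))=a^m+\mathcal O(1)$. The right-hand side is then at most $Ce^{-cm}$.

At the exit time, either $\varsigma\leq\delta$ or $\zeta_1=1$. By \eqref{eq:zeta1} and
Proposition~\ref{prop:exit} with $\eta=\frac12$, an exit of the second kind before time $S$ has
probability at most $Ce^{-cm}+C(3^me^{-4m})^{1/2}$.
\end{proof}

\subsection{Loss of the fit for one training example}

Let $N=1$ and $y=y_1$. We now follow the process on the whole space. Starting from
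$u^{(0)}=x_1/|x_1|$, define recursively, as long as $\varrho_l>0$,
\[
z^{(l)}=W^{(l)}u^{(l-1)},\qquad\varrho_l=|z^{(l)}_+|,\qquad u^{(l)}=z_+^{(l)}/\varrho_l,\qquad
n_l=\#\{j:z_j^{(l)}>0\}.
\]
Let $\Al$ be the open set where $\varrho_1,\dots,\varrho_L>0$, that is, where every layer has an
active neuron. On $\Al$ put $z^{(q)}=\langle v,u^{(L)}\rangle$, $\varrho_q=|z^{(q)}|$ and $n_q=1$.
Then
\begin{equation}\label{eq:product}
F=\frac{|x_1|\,e^{qs/2}}{m_0^{1/2}m^{L/2}}\,z^{(q)}\varrho_1\cdots\varrho_L\quad\text{on }\Al,
\qquad F=0\quad\text{on }\Al^c .
\end{equation}
Under $\gamma$ restricted to $\Al$, the variables $z^{(1)},\dots,z^{(q)}$ have the standard Gaussian
law restricted to $\{n_1,\dots,n_L\geq1\}$. We use the unnormalized and unconditioned measure
\[
\tmu_s=e^{qs/2}e^{-U_s}\gamma\qquad\text{on }\R^d .
\]

\begin{lemma}\label{lem:moment}
For all $s\geq0$,
\[
\int_\Al(1+F^2)\Big(1+\sum_{l\leq L}\varrho_l^{-1/2}\mathbf 1_{\{n_l\geq2\}}\Big)d\tmu_s
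\leq m^C(1+s)^L .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=1/(2+s)$. Integrating in $z^{(q)}$ and using \eqref{eq:product}, we get
\begin{equation}\label{eq:zq}
\int(1+F^2)e^{qs/2}e^{-U_s}d\gamma(z^{(q)})
\leq C\min\Big\{e^{qs/2},\frac{m^{L/2}}{\varrho_1\cdots\varrho_L}\Big\}
\leq Cm^{L/2}(\varrho_1\cdots\varrho_L)^{\varepsilon-1}.
\end{equation}
A union bound over one, respectively two, positive coordinates of $z^{(l)}$ gives
\begin{equation}\label{eq:neg}
\E[\varrho_l^{\varepsilon-1};\,n_l\geq1]\leq Cm/\varepsilon,\qquad
\E[\varrho_l^{-3/2};\,n_l\geq2]\leq Cm^2 .
\end{equation}
The claim follows by independence, since $\varrho^{\varepsilon-3/2}\leq1+\varrho^{-3/2}$.
\end{proof}

The next inequality bounds from below the rate at which mass passes from $\Al$ to $\Al^c$. It is
uniform in $s$, although the potential $U_s$ becomes arbitrarily steep.

\begin{lemma}\label{lem:hardy}
There is a constant $C_1$ such that, for all $s\geq0$ and all compactly supported
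$\psi\in H^1(\R^d)$ with $0\leq\psi\leq1$,
\[
\int_\Al\psi^2d\tmu_s\leq m^{C_1}2^m\,Q_s(\psi)+Ce^{-cm},\qquad\text{where}\quad
Q_s(\psi):=\int|\nabla\psi|^2d\tmu_s+\int_{\Al^c}\psi^2d\tmu_s .
\]
\end{lemma}

\begin{proof}
We may assume that $\psi$ is smooth. Let $H_j=\{z\in\R^m:z_j\geq1,\ |z|\leq m\}$. We cover $\Al$ by
three subsets.

\emph{Step 1. The set $\Al_1$ where $n_l=1$ for some $l\leq L$.}
Fix $l$ and $j$, and suppose that $\varrho_1,\dots,\varrho_{l-1}>0$ and $z_i^{(l)}\leq0$ for all
$i\neq j$. Move the $j$-th row of $W^{(l)}$ along $u^{(l-1)}$, keeping all other parameters fixed.
On this line, with coordinate $z=z^{(l)}_j$, we have $F=kz_+$ for a constant $k$. The half-line
$z\leq0$ lies in $\Al^c$. The density of $\tmu_s$ is proportional to
\[
g(z)=e^{-z^2/2-U(z)},\qquad U(z)=\frac\beta2(kz_+-y)^2 .
\]
For $0\leq z'\leq z$, convexity gives $U(z')\leq U(z)+\beta y^2/2$. Therefore
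$\int_{z'}^\infty zg(z)\,dz\leq Cg(z')$. We also have
\[
\psi(z)^2\leq2\psi(0)^2+2z\int_0^z|\psi'|^2,\qquad
\psi(0)^2\leq C\int_{-1}^0(\psi^2+|\psi'|^2)\,g .
\]
By Fubini's theorem,
\[
\int_0^\infty\psi^2g\leq C\int_\R|\psi'|^2g+C\int_{-\infty}^0\psi^2g,
\]
with $C$ independent of $k$. Integrating over the other parameters and summing over $l$ and $j$, we
obtain $\int_{\Al_1}\psi^2d\tmu_s\leq Cm\,Q_s(\psi)$.

\emph{Step 2. The set $\Al_2$ where $z^{(L)}\in\bigcup_jH_j$.}
Fix the first $L-1$ layers and the components of the rows of $W^{(L)}$ orthogonal to $u^{(L-1)}$.
The remaining variables are $z=z^{(L)}$ and $v$, and $F=\Phi v$ with $\Phi=kz_+^\top$ for a constant
$k>0$. Let $\mathsf P$ be the conditional law of $(z,v)$ under $\tmu_s$, given also that $z\in H_j$.

On $H_j$ we have $1\leq|z_+|\leq m$. By \eqref{eq:marg}, the density of the $z$-marginal of
$\mathsf P$ with respect to $\gamma$ varies by a factor of at most $Cm$ on $H_j$. Since $H_j$ is
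convex, this marginal has Poincar\'e constant at most $Cm$. Moreover,
$\|\Phi^+\partial_e\Phi\|\leq1$ for every unit direction $e$. Using \eqref{eq:fiber} as in the proof
of \eqref{eq:poincare}, we get
\[
\Var_{\mathsf P}(\psi)\leq Cm\int|\nabla\psi|^2d\mathsf P .
\]

Let $E_j=\{z_i\leq0\text{ for all }i\neq j\}$. By symmetry, $\gamma(E_j\mid H_j)=2^{1-m}$, so
$\mathsf P(E_j)\geq c2^{-m}/m$. Comparing $\psi$ with its mean on $E_j$ gives
\[
\int\psi^2d\mathsf P\leq\frac3{\mathsf P(E_j)}
\Big(\Var_{\mathsf P}(\psi)+\int_{E_j}\psi^2d\mathsf P\Big).
\]
On $E_j\cap H_j$ we have $n_L=1$. Integrating over the fixed parameters, summing over $j$ and using
Step~1, we obtain $\int_{\Al_2}\psi^2d\tmu_s\leq m^C2^mQ_s(\psi)$.

\emph{Step 3. The rest of $\Al$.}
Here $n_1,\dots,n_L\geq2$, and $z^{(L)}$ lies outside $\bigcup_jH_j$. The latter event has Gaussian
probability at most $e^{-cm}$. By the first inequality in \eqref{eq:zq}, the second in
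\eqref{eq:neg} and H\"older's inequality, this set has $\tmu_s$-measure at most $m^Ce^{-cm/3}$.
Since $\psi\leq1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
\emph{Step 1. A short vector field that rescales the output.}
On the open set $\{F\neq0\}$ we define vector fields $Y_1,\dots,Y_q$. For $l\leq L$, the field $Y_l$
moves only $W^{(l)}$, with velocity $z_+^{(l)}u^{(l-1)\top}$. The field $Y_q$ moves only $v$, with
velocity $z^{(q)}u^{(L)}$. Each field leaves all the vectors $u^{(k)}$ fixed, and
\[
\langle Y_l,\nabla\varrho_k\rangle=\mathbf 1_{\{k=l\}}\varrho_l,\qquad|Y_l|=\varrho_l,\qquad
\langle X,Y_l\rangle=\varrho_l^2,\qquad\dv Y_l=n_l .
\]
Put $\omega_l=\varrho_l^{-2}/\sum_{k\leq q}\varrho_k^{-2}$ and $Y=\sum_{l\leq q}\omega_lY_l$. Let
$\varrho_*=\min_{l\leq q}\varrho_l$. We have
$\langle Y_l,\nabla\omega_l\rangle=-2\omega_l(1-\omega_l)\leq0$ and
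$\omega_l\leq(\varrho_*/\varrho_l)^{1/2}$. Hence
\begin{equation}\label{eq:Y}
\langle Y,\nabla F\rangle=F,\quad\langle X,Y\rangle\geq0,\quad|Y|\leq\varrho_*,\quad
\dv Y\leq1+m\sum_{l\leq L}\Big(\frac{\varrho_*}{\varrho_l}\Big)^{1/2}\mathbf 1_{\{n_l\geq2\}} .
\end{equation}
By \eqref{eq:product}, $\varrho_*\leq m^Ce^{-s/2}|F|^{1/q}$.

Extend $Y$ and $\dv Y$ by zero to $\{F=0\}$, which equals $\Al^c$ up to a null set. This creates no
singular part in the divergence. Indeed, $Y$ is locally Lipschitz on $\{F\neq0\}$, with bounded
divergence. Multiply it by $\chi(|F|/\varepsilon)$, where $\chi$ is smooth, vanishes on $[0,1]$ and
equals $1$ on $[2,\infty)$. The divergence acquires the extra term
$\chi'(|F|/\varepsilon)|F|/\varepsilon$, which is bounded and tends to zero pointwise as
$\varepsilon\to0$.

We have
$\partial_s\log\tmu_s=\frac q2(1-\beta(F-y)F)=\frac q2(1-\langle Y,\nabla U_s\rangle)$. For $\psi$
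as in Lemma~\ref{lem:hardy}, an integration by parts gives
\begin{align}
-\int\psi^2\,\partial_s\tmu_s
&=\frac q2\int\Big(2\psi\langle Y,\nabla\psi\rangle
+\psi^2\big(\dv Y-1-\langle X,Y\rangle\big)\Big)d\tmu_s\notag\\
&\leq\frac12\int|\nabla\psi|^2d\tmu_s-\int_{\Al^c}\psi^2d\tmu_s+m^C(1+s)^Le^{-s/4}.\label{eq:super}
\end{align}
The last line uses \eqref{eq:Y}, Lemma~\ref{lem:moment} and $q\geq2$.

\emph{Step 2. A decreasing bound on the density.}
By Theorem~\ref{thm:main}(ii), the law of $X_s$ at $s=m$ is within $Ce^{-cm}$ of $\mu_m$. The Markov
evolution contracts total variation. We may therefore restart the process at $s=m$ from $\mu_m$,
which satisfies $\mu_m\leq C\tmu_m$. We kill it outside a ball of radius $R$. No bound below depends
on $R$, and we let $R\to\infty$ at the end.

Put $\lambda=\frac14m^{-C_1}2^{-m}$ and $\kappa_s=Ke^{-\lambda(s-m)}$, with $K\geq1$ to be chosen.
Write the killed law as $h_s\kappa_s\tmu_s$, and define
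\[
\Psi(h)=\frac{h^2}{1+h},\qquad\psi=\frac h{1+h},\qquad
\mathcal F(s)=\kappa_s\int\Psi(h_s)\,d\tmu_s .
\]
Then $h\Psi'(h)-\Psi(h)=\psi^2$ and $\Psi''(h)|\nabla h|^2\geq2|\nabla\psi|^2$. Equation
\eqref{eq:FP} holds with $\kappa_s\tmu_s$ in place of $\mu_s$. By \eqref{eq:super} and
Lemma~\ref{lem:hardy},
\begin{align*}
\frac{\mathcal F'(s)}{\kappa_s}
&\leq-\int|\nabla\psi|^2d\tmu_s+\lambda\int\psi^2d\tmu_s-\int\psi^2\,\partial_s\tmu_s\\
&\leq-\frac12Q_s(\psi)+\lambda\int\psi^2d\tmu_s+m^C(1+s)^Le^{-s/4}\\
&\leq C\lambda e^{-cm}+m^C(1+s)^Le^{-s/4}.
\end{align*}
Initially $h_m\leq C/K$, so $\mathcal F(m)\leq C/K$. Since $\int_m^\infty\lambda\kappa_s\,ds=K$,
there is $c_1>0$ with
\[
\mathcal F(s)\leq C/K+CKe^{-c_1m}\qquad\text{for all }s\geq m .
\]
We choose $K=e^{c_1m/2}$.

\emph{Step 3. Conclusion.}
The killed law gives mass at most $2\mathcal F(s)$ to $\{h_s\geq1\}$, and mass at most
$\kappa_s\tmu_s(\Al)$ to $\Al\cap\{h_s<1\}$. Letting $R\to\infty$ and using Lemma~\ref{lem:moment},
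we find
\[
\Pp(X_s\in\Al)\leq Ce^{-cm}+e^{Cm}(1+s)^Le^{-\lambda(s-m)}.
\]
If $t\geq\exp(a^m)$, then $s\geq a^m-C$. Since $(1+s)^Le^{-\lambda s/2}\leq C\lambda^{-L}$, the last
term is at most $\exp(Cm-m^{-C}(a/2)^m)$. For $a>2$ and large $m$, this is at most $e^{-m}$.

Thus $X_s\in\Al^c$ with probability at least $1-Ce^{-cm}$. The boundary of the semialgebraic set
$\Al$ is a null set, and $X_s$ has a density. In the interior of $\Al^c$ the output vanishes
identically, so $\obj=y^2$ and $\nabla\obj=0$ there.
\end{proof}

\begin{remark}
The conditioning on $G$ in Theorem~\ref{thm:main} cannot be dropped. For $N=1$ and the ReLU, we have
$\tmu_s(\Al^c)\geq c2^{-m}e^{qs/2}$, whereas $\tmu_s(\Al)\leq m^C(1+s)^L$. The unconditioned Gibbs
measure is therefore concentrated on networks with zero output at $x_1$ as soon as $t\geq3^m$.
Between the times $3^m$ and $\exp(a^m)$, with $a<2$, the law of the dynamics is almost singular with
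respect to it. In this case the second phase is a metastable state.
\end{remark}

\end{document}
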